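# Cross-Layer Control of Multi-hop Wireless Networks with Imperfect Schedulers: Exact Worst-Case Efficiency and Logarithmic Buffers

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the joint congestion control, routing and randomized scheduling scheme of Eryilmaz, Ozdaglar, Shah and Modiano, on a static connected network with backlogged sources and concave non-decreasing utilities. Its scheduler proposes an optimal allocation with probability at least $\delta$, compares allocations up to a factor $1-\gamma$, and errs with probability at most $\psi$. The known guarantee gives up a capacity margin of order $\gamma+\sqrt{\psi/\delta}$, and uses queues of order $1/\epsilon$ to come within $\epsilon$ of the remaining utility. We show that, for $\psi<\delta$, the scheme approaches at least the best utility in the fraction $\theta=(1-\gamma)(1-\psi/\delta)$ of the capacity region. No controller can guarantee a larger fraction on all networks.**

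**In the second part, we take $\gamma$ rational and change only the congestion controller. Buffers of order $\log(1/\epsilon)$ then suffice, without packet drops, and constant buffers achieve $\epsilon=0$ when $\delta=1$. The controller does not know the interference constraints and uses $O(\sqrt T)$ rounds of broadcasts in $T$ slots. Its buffer constant is exponential in a polynomial of the network size. Worst-case examples show that the logarithmic order (for $\delta<1$) and an exponential constant (for $\gamma=1/2$) are both unavoidable.**

## I. Introduction

A wireless network controller should use the available capacity, divide it fairly, and keep queues short. Maximum-weight policies can meet the first two objectives, but they solve a hard combinatorial problem in every slot, and their distributed substitutes make mistakes. In this paper, we determine the worst-case cost of these mistakes in capacity, and its order in buffer space.

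Tassiulas and Ephremides [16] introduced backpressure routing with maximum-weight scheduling. Tassiulas [15] showed that it is enough to compare the current allocation with a random one, and Modiano, Shah and Zussman [11] allowed the comparison to be inaccurate. Eryilmaz, Ozdaglar, Shah and Modiano [4] added routing and congestion control. Their main result [4, Theorem 2] gives mean backlog $O(K)$ and utility within $O(1/K)$ of the optimum over
$$\mathcal C(\varepsilon)=\{\mathbf x\ge \mathbf 0:\mathbf x+\varepsilon\mathbf 1\in\mathcal C\},\qquad \varepsilon>d_{\max}\big(\gamma+\sqrt{\psi/\delta}\big).$$
Here $\mathcal C$ is the capacity region, $d_{\max}$ is the maximum degree, and $K$ is a design parameter.

We strengthen this theorem in three ways, for static connected networks with backlogged sources and $\psi<\delta$.

First, for the unchanged scheme, we replace $\mathcal C(\varepsilon)$ by the larger region $\theta\mathcal C$, where $\theta=(1-\gamma)(1-\psi/\delta)$ (Theorem 1).

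Second, and this is our main result, we make the remaining loss exponentially small in the buffer size (Theorem 2). For rational $\gamma$ and any integer $r\ge1$, a new congestion controller keeps every queue at or below $Cr$ and attains the optimal utility over
$$\theta\big(1-(1-\delta)^r\big)\,\mathcal C .$$
Scheduling and routing are unchanged, but each source occasionally broadcasts one integer. The constant $C$ is very large. It depends only on the number of nodes and the denominator of $\gamma$.

Third, we prove converses against all controllers that use the scheduler's allocations (Theorem 3). In the worst case, $\theta$ cannot be increased, and backlog $B$ entails a relative loss of at least $\frac12(1-\delta)^{O(B)}$. For $\gamma=1/2$, the constant $C$ must grow exponentially with the network size.

Several lines of work are related. The framework of [11] was extended to power control in [7], and randomized scheduling over time-varying channels was analyzed in [10]. Lin and Shroff [9] studied congestion control with approximate scheduling. Xue and Ekici [18] obtained deterministic buffers of order $1/\epsilon$, also for approximate schedulers.

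Logarithmic or polylogarithmic backlog is achieved in [12], [6], [14]. These works allow random arrivals or channels, which we do not, but they use exact scheduling decisions and additional structure. For example, [14] drops packets and assumes a unique Lagrange multiplier at which the dual function is sharp. We make no assumption on the dual function.

Yu and Neely [19] obtained zero utility gap with bounded queues in the absence of interference. Wang and Shroff [17] did so under interference, by solving a quadratic program over the convex hull of the allocations in each slot. Neither treats faulty schedulers. For rational $\gamma$, we show that zero gap (relative to $\theta\mathcal C$) with bounded queues survives both types of comparison error when $\delta=1$, and is impossible in general when $\delta<1$.

Our proofs borrow several ideas. The rounding procedure uses the decomposition of Frank and Tardos [5]. Counters at the sources are used as in [13], [18]. Our Lyapunov function is inspired by the perceptron cycling theorem [3] and the invariant regions of Adler et al. [1]. The buffer bound uses an induction over node sets familiar from load balancing [2].

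Section II gives the model and Section III recalls the scheme. Section IV states the guarantees. Section V constructs and analyzes the new controller, and Section VI contains the converses. We write $\langle\cdot,\cdot\rangle$ for the dot product and $\|\cdot\|$ for the Euclidean norm.

## II. System Model and Goal

The network is a connected undirected graph $(\mathcal N,\mathcal L)$ with $N\ge2$ nodes and $L$ links. Time is slotted, and an active link carries at most one packet per slot. Certain pairs of links interfere. The set $\mathcal S\subseteq\{0,1\}^L$ of *feasible allocations* consists of the link sets that contain no such pair.

There are $F\ge1$ flows, each a distinct source-destination pair $f=(n,d)$ with $n\ne d$. Source $f$ always has data and admits $X_f[t]\in[0,M]$ packets in slot $t$, where $M\ge d_{\max}$. At the start of slot $t$, node $n$ holds $Q_n^{(d)}[t]$ packets for destination $d$. We write $Q_f$ for the source queue of flow $f$, and pad flow-indexed vectors with zeros when pairing them with $\mathbf Q$.

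Queues start empty. Packets are never dropped and leave on reaching their destination, so $Q_d^{(d)}=0$. The increment $\mathbf v[t]=\mathbf Q[t+1]-\mathbf Q[t]$ satisfies
$$\|\mathbf v[t]\|_1\le FM+2L\le\Delta:=N^2M. \tag{1}$$

*Definition 1 (Capacity Region [16], [4, Proposition 4]):* The region $\mathcal C$ consists of the flow rate vectors $\mathbf x\ge\mathbf 0$ for which there are link rates $\mu^{(d)}_{nn'}\ge0$ and a probability vector $(\alpha_{\mathbf S})_{\mathbf S\in\mathcal S}$ with
$$x_n^{(d)}+\sum_{n'}\mu_{n'n}^{(d)}=\sum_{n'}\mu_{nn'}^{(d)}\quad(n\ne d),\qquad \sum_d\big(\mu^{(d)}_{nn'}+\mu^{(d)}_{n'n}\big)=\sum_{\mathbf S}\alpha_{\mathbf S}S_{(n,n')}\quad((n,n')\in\mathcal L).$$

This is a polytope in $[0,d_{\max}]^F$ that is closed under decreasing coordinates. Let $\sigma(\mathbf a)=\max_{\mathbf y\in\mathcal C}\langle\mathbf a,\mathbf y\rangle$. A single flow can obtain rate $1/N$ by using one link of a path at a time, so
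$$\sigma(\mathbf a)\ge\|\mathbf a\|_\infty/N\qquad\text{for }\mathbf a\ge\mathbf 0. \tag{2}$$
Definition 1 involves at most $2N^2$ equations, all with data in $\{0,\pm1\}$. Cramer's rule, applied to an optimal basic solution, shows that
$$\sigma(\mathbf a)\text{ is attained at a rational point with a common denominator at most }(2N^2)!. \tag{3}$$

Each utility $\mathcal U_f:[0,M]\to[-\infty,\infty)$ is concave, non-decreasing, continuous, and finite on $(0,M]$. In particular, $\log x$ is allowed. Put
$$\mathcal U(\mathbf x)=\sum_f\mathcal U_f(x_f),\qquad \mathcal U^\star(\alpha)=\max_{\mathbf x\in\alpha\mathcal C}\mathcal U(\mathbf x),\qquad \bar{\mathbf X}[T]=\frac1T\sum_{t<T}\mathbf X[t].$$
The function $\mathcal U^\star$ is finite, concave, non-decreasing and continuous on $(0,1]$. Our goal is to guarantee $\mathcal U^\star(\alpha)$ for the largest $\alpha$, with the smallest queues.

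## III. Generic Cross-layer Scheme

Let $\mathcal H_t$ denote the entire history before the scheduler acts in slot $t$.

*Definition 2 (Generic Cross-layer Scheme [4]):*

SCHEDULING$(\delta,\gamma,\psi)$ COMPONENT: Let $\delta\in(0,1]$ and $\gamma,\psi\in[0,1)$. Link $(n,n')$ has weight $W_{(n,n')}[t]=\max_d|Q_n^{(d)}[t]-Q_{n'}^{(d)}[t]|$. The scheduler produces a proposal $\mathbf R[t]\in\mathcal S$ and an allocation $\mathbf S[t]\in\mathcal S$, starting from $\mathbf S[-1]=\mathbf 0$. Write
$$\Psi[t]=\langle\mathbf W[t],\mathbf S[t]\rangle,\qquad \Psi^\star[t]=\max_{\mathbf S\in\mathcal S}\langle\mathbf W[t],\mathbf S\rangle,$$
and set both to zero for $t=-1$.

- PICK: The event $A_t$ that $\mathbf R[t]$ has weight $\Psi^\star[t]$ satisfies $\mathbb P(A_t\mid\mathcal H_t)\ge\delta$.
- UPDATE: The event $E_t$ that the inequality
$$\Psi[t]\ge\max\{\langle\mathbf W[t],\mathbf S[t-1]\rangle,\ (1-\gamma)\langle\mathbf W[t],\mathbf R[t]\rangle\} \tag{4}$$
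fails satisfies $\mathbb P(E_t\mid\mathcal H_t)\le\psi$.

ROUTING COMPONENT: Each active link selects a destination that attains its weight, and moves one packet from the longer of the two queues to the other. A queue that cannot supply all its links sends what it has, filling one link at a time.

DUAL CONGESTION CONTROL COMPONENT: Source $f$ admits a possibly fractional amount
$$X_f[t]\in\arg\max_{y\in[0,M]}\big(K\mathcal U_f(y)-yQ_f[t]\big). \tag{5}$$

Subject to PICK and UPDATE, the scheduler may be adversarial. The only probability bounds that our guarantees use are
$$\mathbb P(E_t\mid\mathcal H_t)\le\psi,\qquad \mathbb P(A_t\setminus E_t\mid\mathcal H_t)\ge\delta-\psi. \tag{6}$$

## IV. Analysis

From now on $\psi<\delta$ and $\theta=(1-\gamma)(1-\psi/\delta)$. We begin with estimates that hold under any admission rule.

*Lemma 1:* In every slot:

(a) $\langle\mathbf Q[t],\mathbf y\rangle\le\Psi^\star[t]$ for all $\mathbf y\in\mathcal C$, and $\|\mathbf Q[t]\|_1\le N^3\Psi^\star[t]$.

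(b) $\langle\mathbf Q[t],\mathbf v[t]\rangle\le\langle\mathbf Q[t],\mathbf X[t]\rangle-\Psi[t]+\Delta^2/4$.

(c) $|\Psi^\star[t]-\Psi^\star[t-1]|\le\Delta^2/2$, and $\Psi[t]\ge\Psi[t-1]-\Delta^2/2$ outside $E_t$.

*Proof:* By Definition 1,
$$\langle\mathbf Q,\mathbf y\rangle=\sum\mu^{(d)}_{nn'}\big(Q_n^{(d)}-Q_{n'}^{(d)}\big)\le\sum_{\mathbf S}\alpha_{\mathbf S}\langle\mathbf W,\mathbf S\rangle\le\Psi^\star .$$
Single links are feasible, so summing weights along a path to $d$ gives $Q_n^{(d)}\le N\Psi^\star$. This proves (a).

An active link $l$ that carries a full packet contributes $-W_l$ to $\langle\mathbf Q,\mathbf v\rangle$. If it carries less, its contribution is still non-positive, and its upstream queue, hence also $W_l$, is below $d_{\max}$. Since $Ld_{\max}\le\Delta^2/4$, (b) follows.

By (1), each link weight changes by at most $\Delta$ per slot. Since $L\Delta\le\Delta^2/2$, (c) follows from (4). ■

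*Theorem 1:* Under the generic scheme, for all $K>0$ and $T\ge1$,
$$\mathcal U\big(\mathbb E\bar{\mathbf X}[T]\big)\ge\mathcal U^\star(\theta)-\frac{\Delta^2}{\delta K},\qquad 
\frac1T\sum_{t<T}\mathbb E\|\mathbf Q[t]\|_1\le\frac{2N^3}{\theta}\Big(K\big(\mathcal U(M\mathbf 1)-\mathcal U^\star(\theta/2)\big)+\frac{\Delta^2}{\delta}\Big).$$

*Proof:* See the Appendix. ■

Theorem 1 implies [4, Theorem 2]. Indeed, if $\mathbf x\in\mathcal C(\varepsilon)$, then $x_f+\varepsilon\le d_{\max}$, so $x_f\le(1-\varepsilon/d_{\max})(x_f+\varepsilon)$. Hence $\mathcal C(\varepsilon)\subseteq(1-\varepsilon/d_{\max})\mathcal C\subseteq\theta\mathcal C$ for every $\varepsilon$ allowed there.

Our main theorem removes the $1/K$ term.

*Theorem 2:* Let $\gamma$ be rational with denominator $m$, let $M=N$, and let $r\ge1$ be an integer. Replace (5) by the THRESHOLD algorithm of Section V. There is a constant $C=C(N,m)$, with $\log C=O(N^8\log N+N^4\log m)$, such that under every $(\delta,\gamma,\psi)$ scheduler with $\psi<\delta$,
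$$Q_n^{(d)}[t]\le Cr\quad\text{for all }n,d,t, \tag{7}$$
$$\liminf_{T\to\infty}\mathcal U\big(\bar{\mathbf X}[T]\big)\ge\mathcal U^\star(\theta_r)\ \text{ almost surely},\qquad\theta_r:=\theta\big(1-(1-\delta)^r\big). \tag{8}$$
Inequality (8) also holds with $\mathbb E\bar{\mathbf X}[T]$ in place of $\bar{\mathbf X}[T]$.

The proof occupies Section V. By (7), admitted and delivered rates agree in the limit.

*Corollary 1:* In the setting of Theorem 2, let $c_0=1+2(\mathcal U^\star(\theta)-\mathcal U^\star(\theta/2))$ and $0<\epsilon\le1/2$. Buffers of size $C\lceil\delta^{-1}\ln(c_0/\epsilon)\rceil$ suffice for utility $\mathcal U^\star(\theta)-\epsilon$. If $\delta=1$, buffers of size $C$ suffice for utility $\mathcal U^\star(\theta)$.

*Proof:* With $r=\lceil\delta^{-1}\ln(c_0/\epsilon)\rceil$ we have $(1-\delta)^r\le\epsilon/c_0\le1/2$. Concavity gives $\mathcal U^\star(\theta)-\mathcal U^\star(\theta_r)\le c_0(1-\delta)^r$. For $\delta=1$, take $r=1$. ■

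## V. Algorithm Design

The $1/K$ loss comes from additive constants in the drift bound, such as the second-order term of the quadratic Lyapunov function. We remove them by integrality. If the admission thresholds lie close to a coarse lattice, the rescaled drift is at most an integer plus a small error, and a suitable Lyapunov function discards that error.

Two algorithms put this to use. ROUND converts arbitrary prices into such thresholds, and THRESHOLD admits packets and adapts the prices. Throughout this section $M=N$, and we use the constants
$$\nu=N^2,\quad\Gamma=3\Delta^{2\nu+1},\quad\kappa=\Gamma^{-\nu-1},\quad\Lambda=\frac{4m\,(2N^2)!\,\Delta^2}{\kappa},\quad\bar q=2^{F^2}\Lambda^F,\quad H=2r(\Lambda\bar q)^F .$$
Note that $\Lambda$ is an integer.

### A. ROUND Algorithm

We use the following consequence of [8, Proposition 1.39]. Given $\mathbf u\in\mathbb Q^F$, one can find in deterministic polynomial time an integer $1\le q\le\bar q$ and a vector $\mathbf w\in\mathbb Z^F$ with $\|q\mathbf u-\mathbf w\|_\infty\le1/\Lambda$.

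*Definition 3 (ROUND Algorithm):* The input is a non-negative integer vector $\mathbf a$. If $\mathbf a=\mathbf 0$, return $\mathbf 0$. Otherwise set $\mathbf e_0=\mathbf a$ and proceed as follows.

(R1) For $j=1,2,\dots$, apply [8] to $\mathbf u_j=\mathbf e_{j-1}/\|\mathbf e_{j-1}\|_\infty$ to obtain $q_j$ and $\mathbf w_j$, and set $\mathbf e_j=q_j\mathbf u_j-\mathbf w_j$. Stop at the first $J$ with $\mathbf e_J=\mathbf 0$.

(R2) Set $s_J=\Lambda r$, and $s_{j-1}=\Lambda q_js_j$ for $j=J,\dots,1$.

(R3) Return $\mathbf h=\sum_{j=1}^Js_j\mathbf w_j$.

Step (R1) is the decomposition of [5]. We need the following properties of the output.

*Proposition 1:* ROUND runs in polynomial time, and $\|\mathbf h\|_\infty\le H$. For $\mathbf a\neq\mathbf 0$, the partial sums $\mathbf h_j=\sum_{i=1}^js_i\mathbf w_i$, $1\le j\le J$, satisfy:

(i) $\mathbf h_j\in s_j\mathbb Z^F$, $\ \Lambda r\le s_j\le H$, and $\|\mathbf h-\mathbf h_j\|_\infty\le2s_j/\Lambda$.

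(ii) $\mathbf a=\sum_j\lambda_j\mathbf h_j$ for some $\lambda_j\ge0$ with $\sum_j\lambda_j\le\|\mathbf a\|_\infty$.

*Proof:* Wherever $\mathbf u_j$ equals $0$ or $\pm1$, the entry of $\mathbf e_j$ is an integer of modulus less than one, hence zero. The support therefore shrinks at each step, and $J\le F$. Each $\mathbf u_j$ is a normalized integer vector, and the norms of these integer vectors decrease with $j$. So the running time is polynomial.

We have $\|\mathbf w_i\|_\infty\le q_i$, so $\|s_i\mathbf w_i\|_\infty\le s_{i-1}/\Lambda$. Summing over $i>j$ gives $\|\mathbf h-\mathbf h_j\|_\infty\le2s_j/\Lambda$. The case $j=0$ gives $\|\mathbf h\|_\infty\le2s_0/\Lambda\le H$. Also, $s_j\le s_0/\Lambda$ for $j\ge1$, and $s_j$ divides $s_i$ for $i\le j$. This proves (i).

Put $\tau_j=\|\mathbf e_{j-1}\|_\infty/q_j$ and $\beta_j=\tau_1\cdots\tau_j/s_j$. From $\mathbf e_{j-1}=\tau_j(\mathbf w_j+\mathbf e_j)$ we get $\mathbf a=\sum_j\beta_js_j\mathbf w_j$. For $j\ge2$,
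$$\beta_j/\beta_{j-1}=\Lambda\|\mathbf e_{j-1}\|_\infty\le1 .$$
Summation by parts gives (ii) with $\lambda_j=\beta_j-\beta_{j+1}$, where $\beta_{J+1}=0$. These coefficients sum to $\beta_1\le\|\mathbf a\|_\infty$. ■

### B. THRESHOLD Algorithm

*Definition 4 (THRESHOLD Algorithm):* Time is divided into epochs, and epoch $k=1,2,\dots$ has $k$ slots. Source $f$ keeps an integer counter $a_f[k]$, with $a_f[1]=0$. In epoch $k$:

(T1) The sources broadcast their counters, and each computes $\mathbf h=\text{ROUND}(\mathbf a[k])$.

(T2) In each slot, source $f$ admits $M$ packets if $Q_f[t]<h_f$, and none otherwise. Let $P_f[k]$ be the total that it admits in the epoch.

(T3) Source $f$ computes
$$y_f[k]\in\arg\max_{y\in[0,M]}\big(k^{3/2}\mathcal U_f(y)-a_f[k]\,y\big),\qquad a_f[k+1]=\big(a_f[k]+\lfloor ky_f[k]\rfloor-P_f[k]\big)^+ .$$

All queues are integer-valued under this rule. The counters have $O(\log(Nk))$ bits and do not represent stored packets. The algorithm uses neither $\mathcal S$ nor $\delta$ nor $\psi$.

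*Proposition 2:* Every queue is at most $H+2N\Delta$ at all times.

*Proof:* Fix $d$. For $I\subseteq\mathcal N$ let $Q(I)=\sum_{n\in I}Q_n^{(d)}$. Put $b_i=H+\Delta+2\Delta(N-i)$. We show by induction on time that $Q(I)\le b_1+\dots+b_{|I|}$ for all $I$.

Let $|I|=i\ge1$. If the inequality for $I$ has slack at least $\Delta$, it survives the next slot by (1). Otherwise, the inequalities for $I\setminus\{n\}$ and $I\cup\{n'\}$ give
$$Q_n^{(d)}>b_i-\Delta\ge H\quad(n\in I),\qquad Q_{n'}^{(d)}<b_{i+1}+\Delta=b_i-\Delta\quad(n'\notin I).$$
No packet for $d$ is then admitted or forwarded into $I$, so $Q(I)$ does not increase. Taking $|I|=1$ finishes the proof. ■

The next lemma supplies the Lyapunov function.

*Lemma 2:* There is a function $\Phi:\mathbb R^\nu\to\mathbb R$ with $0\le\Phi(\mathbf p)\le\frac12(\|\mathbf p\|^2+1)$ and the following property. For all $\mathbf p\in\mathbb R^\nu$, $\eta>0$, $c\in\mathbb Z$, and $\mathbf v\in\mathbb Z^\nu$ with $\|\mathbf v\|\le\Delta$,
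$$\langle\mathbf p,\mathbf v\rangle\le c+\kappa\quad\Longrightarrow\quad\Phi(\mathbf p)-\Phi(\mathbf p-\eta\mathbf v)\le\eta c .$$

*Proof:* Consider the hyperplanes $\{\langle\cdot,\mathbf v\rangle=c\}$ with $c$ and $\mathbf v\neq\mathbf 0$ as in the statement. Call a non-empty intersection of such hyperplanes a *flat*, counting $\mathbb R^\nu$ as one. A bounded set meets only finitely many flats. Put $\rho_j=\kappa\Gamma^j$, so that $\rho_\nu=1/\Gamma$, and define
$$\Phi(\mathbf p)=\tfrac12\|\mathbf p\|^2+\tfrac12\max_{V\text{ flat}}\Big(\rho_{\operatorname{codim}V}^2-\operatorname{dist}(\mathbf p,V)^2\Big).$$
The maximum is attained and lies in $(0,1]$, which gives the bounds on $\Phi$.

Fix $\mathbf p$. Let $V$ be a maximizing flat, $j$ its codimension, and $\tilde{\mathbf p}$ the projection of $\mathbf p$ onto $V$. Then $\|\mathbf p-\tilde{\mathbf p}\|\le\rho_j$. For every $\mathbf p'$,
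$$\Phi(\mathbf p')\ge\tfrac12\big(\|\mathbf p'\|^2+\rho_j^2-\|\mathbf p'-\tilde{\mathbf p}\|^2\big)=\Phi(\mathbf p)+\langle\tilde{\mathbf p},\mathbf p'-\mathbf p\rangle .$$
It therefore suffices to show that $\xi:=\langle\tilde{\mathbf p},\mathbf v\rangle-c\le0$. Suppose not. Then
$$0<\xi\le\kappa+\Delta\rho_j\le2\Delta\rho_j .$$
Write $V$ as the intersection of $j$ of the hyperplanes, with independent normals $\mathbf v_1,\dots,\mathbf v_j$. Their Gram determinant $g$ is an integer in $[1,\Delta^{2\nu}]$ by Hadamard's inequality. (For $j=0$, take $g=1$.)

Assume first that $\mathbf v$ lies in the span of these normals. By Cramer's rule, $g\mathbf v$ is an integer combination of them, so $g\xi$ is a positive integer. Thus $\xi\ge\Delta^{-2\nu}$, which contradicts $\xi\le2\Delta/\Gamma$.

Otherwise, let $\mathbf v'\neq\mathbf 0$ be the component of $\mathbf v$ orthogonal to the span. The Gram determinant of $\mathbf v_1,\dots,\mathbf v_j,\mathbf v$ equals $g\|\mathbf v'\|^2$ and is a positive integer, so $\|\mathbf v'\|^2\ge\Delta^{-2\nu}$. The point $\tilde{\mathbf p}-\xi\mathbf v'/\|\mathbf v'\|^2$ lies in the flat $V'=V\cap\{\langle\cdot,\mathbf v\rangle=c\}$, which has codimension $j+1$. Since $\mathbf p-\tilde{\mathbf p}$ is orthogonal to $\mathbf v'$,
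$$\operatorname{dist}(\mathbf p,V')^2-\operatorname{dist}(\mathbf p,V)^2\le\frac{\xi^2}{\|\mathbf v'\|^2}\le4\Delta^{2\nu+2}\rho_j^2<\rho_{j+1}^2-\rho_j^2 .$$
This contradicts the maximality of $V$. ■

Call slot $t$ *good* if, for some $\tau\ge0$ with $t-r<\tau\le t$, the event $A_\tau$ occurs and none of $E_\tau,\dots,E_t$ occurs. Let $G[t]$ be the indicator of this event. We now show that the loss relative to the good slots stays bounded over intervals of any length.

*Proposition 3:* There is a constant $C'$, depending only on $N$, $F$, $m$ and $r$, with the following property. If $\mathbf h=\text{ROUND}(\mathbf a)$ is used throughout an interval $I$ of slots, then on every sample path
$$\sum_{t\in I}\langle\mathbf a,\mathbf X[t]\rangle\ge\sigma(\mathbf a)\Big((1-\gamma)\sum_{t\in I}G[t]-C'\Big).$$

*Proof:* Assume $\mathbf a\ne\mathbf 0$. Fix $j$ in Proposition 1, and write $\mathbf h_j=s\mathbf z$ with $s=s_j$ and $\mathbf z\in\mathbb Z^F$. Choose $\mathbf y\in\mathcal C$ attaining $\sigma(\mathbf z)$ as in (3), and put
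$$\mathbf u[t]=(1-\gamma)G[t]\,\mathbf y\in[0,M]^F .$$
There is a positive integer $D\le m(2N^2)!$ such that $D\mathbf u[t]$ is integral for all $t$.

If $t$ is good, with witness $\tau$, then $\Psi[\tau]\ge(1-\gamma)\Psi^\star[\tau]$. Lemma 1(c) and (a) then give
$$\Psi[t]\ge\langle\mathbf Q[t],\mathbf u[t]\rangle-(r-1)\Delta^2 .$$
This also holds when $G[t]=0$, because $\Psi[t]\ge0$. Rule (T2) gives $(Q_f[t]-h_f)(X_f[t]-u_f[t])\le0$ for every $f$. Combining these facts with Lemma 1(b),
$$\begin{aligned}
\langle\mathbf Q[t+1],\mathbf v[t]\rangle&=\langle\mathbf Q[t],\mathbf v[t]\rangle+\|\mathbf v[t]\|^2\\
&\le\langle\mathbf Q[t],\mathbf X[t]-\mathbf u[t]\rangle+2r\Delta^2\\
&\le\langle\mathbf h,\mathbf X[t]-\mathbf u[t]\rangle+2r\Delta^2\\
&\le s\big(\langle\mathbf z,\mathbf X[t]-\mathbf u[t]\rangle+4\Delta^2/\Lambda\big).
\end{aligned}$$
The last step uses Proposition 1(i) and $FM\le\Delta^2$.

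Now take $\eta=D/s$, $\mathbf p=\eta\mathbf Q[t+1]$, and the integer $c=D\langle\mathbf z,\mathbf X[t]-\mathbf u[t]\rangle$. Since $4D\Delta^2/\Lambda\le\kappa$, Lemma 2 applies and gives a drift bound with no error term:
$$\Phi(\eta\mathbf Q[t+1])-\Phi(\eta\mathbf Q[t])\le\eta^2\langle\mathbf h_j,\mathbf X[t]-\mathbf u[t]\rangle .$$
Sum over $I$, and use the bounds on $\Phi$, Proposition 2, and $1/\eta\le H$. With $C''=\frac12(N^2(H+2N\Delta)^2+H^2)$, we obtain
$$\sum_{t\in I}\langle\mathbf h_j,\mathbf X[t]\rangle\ge(1-\gamma)\,\sigma(\mathbf h_j)\sum_{t\in I}G[t]-C''. \tag{9}$$

Inequality (9) holds for every $j$ on the same sample path. Multiply it by $\lambda_j$ and add. Sublinearity of $\sigma$ gives $\sum_j\lambda_j\sigma(\mathbf h_j)\ge\sigma(\mathbf a)$, and (2) gives $\sum_j\lambda_j\le N\sigma(\mathbf a)$. The claim follows with $C'=NC''$. ■

*Lemma 3:* Let $\pi_r=(1-\psi/\delta)(1-(1-\delta)^r)$ and $\zeta>0$. Almost surely, epoch $k$ has at least $(\pi_r-\zeta)k$ good slots for all large $k$.

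*Proof:* Fix $t\ge r-1$ and set $\chi_0=0$. For $i=1,\dots,r$ and $\tau=t-r+i$, let $\chi_i$ indicate that $E_\tau$ does not occur and that either $\chi_{i-1}=1$ or $A_\tau$ occurs. Then $\chi_r=G[t]$, and (6) gives
$$\mathbb E[\chi_i\mid\mathcal H_\tau]\ge\delta-\psi+(1-\delta)\chi_{i-1}.$$
Iterating, $\mathbb E[G[t]\mid\mathcal H_{t-r+1}]\ge\pi_r$.

Along each residue class modulo $r$, the partial sums of $G[t]-\pi_r$ therefore form a submartingale with increments bounded by one. By Azuma's inequality, for large $k$, epoch $k$ violates the claim with probability at most $r\exp(-\zeta^2\lfloor k/r\rfloor/2)$. The Borel–Cantelli lemma completes the proof. ■

### C. Proof of Theorem 2

Proposition 2 gives (7) with $C=2(2^{N^4}\Lambda^{N^2+1})^{N^2}+2N^4$. The estimate of $\log C$ follows from $\log\Lambda=O(N^4\log N+\log m)$.

Fix $0<\alpha<\theta_r=(1-\gamma)\pi_r$, and let $\mathbf x\in\alpha\mathcal C$ attain $\mathcal U^\star(\alpha)$. By Proposition 3 and Lemma 3, there is almost surely a $k_0$ such that
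$$\langle\mathbf a[k],\mathbf P[k]\rangle\ge k\alpha\,\sigma(\mathbf a[k])\ge k\langle\mathbf a[k],\mathbf x\rangle\qquad(k\ge k_0).$$
Work on such a sample path, and let $V_k=\frac12\|\mathbf a[k]\|^2$. For $k\ge k_0$, step (T3) gives
$$V_{k+1}-V_k\le k\langle\mathbf a[k],\mathbf y[k]-\mathbf x\rangle+FM^2k^2\le k^{5/2}\big(\mathcal U(\mathbf y[k])-\mathcal U(\mathbf x)\big)+FM^2k^2 .$$
Divide by $k^{3/2}$ and sum over $k_0\le k\le\ell$. Since $k^{-3/2}$ decreases and $V_k\ge0$, the sum of the left sides is at least $-V_{k_0}$. Hence
$$\sum_{k=k_0}^{\ell}k\big(\mathcal U(\mathbf y[k])-\mathcal U^\star(\alpha)\big)\ge-O(\ell^{3/2}).$$
Let $\bar{\mathbf y}[\ell]$ be the average of $\mathbf y[k_0],\dots,\mathbf y[\ell]$ with weights proportional to $k$. By concavity, $\liminf_\ell\mathcal U(\bar{\mathbf y}[\ell])\ge\mathcal U^\star(\alpha)$.

Next we show that the admitted rates keep up with $\bar{\mathbf y}[\ell]$. For $\zeta\in(0,M)$, let $b\in[0,\infty)$ be the right derivative of $\mathcal U_f$ at $\zeta$. Whenever $a_f[k]>bk^{3/2}$, we have $y_f[k]\le\zeta$. Considering the last $k\le\ell$ with $a_f[k]\le bk^{3/2}$, we get
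$$a_f[\ell+1]\le b\ell^{3/2}+M\ell+\zeta\ell^2 .$$
As $\zeta$ is arbitrary, $a_f[\ell+1]=o(\ell^2)$. The counter recursion also gives
$$\sum_{k\le\ell}P_f[k]\ge\sum_{k\le\ell}ky_f[k]-\ell-a_f[\ell+1].$$
If $\ell$ epochs are complete at time $T$, then $T=\ell^2/2+O(\ell)$. So $\bar{\mathbf X}[T]\ge\bar{\mathbf y}[\ell]-o(1)$ in each coordinate.

By compactness, and by monotonicity and continuity of $\mathcal U$, every limit point of $\bar{\mathbf X}[T]$ has utility at least $\mathcal U^\star(\alpha)$. Letting $\alpha\uparrow\theta_r$ along a sequence proves (8).

Finally, the distance from $\bar{\mathbf X}[T]$ to the compact convex set $\{\mathbf x\in[0,M]^F:\mathcal U(\mathbf x)\ge\mathcal U^\star(\theta_r)\}$ tends to zero almost surely. By Jensen's inequality and bounded convergence, so does the distance from $\mathbb E\bar{\mathbf X}[T]$. ■

*Remark 1:* The first $T$ slots contain $O(\sqrt T)$ rounds of broadcasts, and these need not be instantaneous. If the old thresholds stay in force for a fixed number of slots while the counters are relayed hop by hop, the proof changes only in that $C'$ grows by that number.

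## VI. Worst-Case Examples

In this section a *controller* chooses the admissions, the packets carried by the active links, and arbitrary non-negative weights $\mathbf W[t]$ to hand to the scheduler. It may know the network and the scheduler's rule, but not future coin tosses. Its *mean backlog* is $\limsup_TB_T$, where $B_T=\frac1T\sum_{t<T}\mathbb E\|\mathbf Q[t]\|_1$. We write $\hat{\mathbf x}[T]$ for the expected delivery rates over the first $T$ slots.

*Theorem 3:*

(a) Let $1-\gamma=j/m$ for integers $1\le j\le m$, and let $\psi<\delta$. There is a single-flow network with $\mathcal C=[0,m/2]$ and a $(\delta,\gamma,\psi)$ scheduler under which every controller has $\hat x[T]\le\theta m/2$. If $\delta<1$ and the mean backlog is at most $B$, then
$$\limsup_T\hat x[T]\le\theta\Big(1-\tfrac12(1-\delta)^{2B/j}\Big)\frac m2 .$$

(b) For each $N\ge5$ there is an $N$-node tree with linear utilities and the following property. For each $1\le B\le2^{N-5}$ there is a $(1,\frac12,0)$ scheduler under which every controller that moves whole packets and has mean backlog at most $B$ satisfies
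$$\limsup_T\mathcal U(\hat{\mathbf x}[T])\le\mathcal U^\star(\tfrac12)-\frac1{16B+8}.$$

*Proof of (a):* Join the source to the destination by $m$ two-hop paths with distinct relays. Two links interfere exactly when they share a relay, so $\mathcal C=[0,m/2]$.

Let $\mathbf S^\circ[t]$ be a heaviest feasible allocation among those with at most $j$ links. Its weight is at least $(j/m)\Psi^\star[t]$. Independently in each slot, the scheduler does one of the following.

- With probability $\delta-\psi$, it *refreshes*: it proposes an optimal allocation and uses $\mathbf S^\circ[t]$.
- With probability $\psi$, it proposes an optimal allocation and uses $\mathbf 0$.
- With probability $1-\delta$, it proposes $\mathbf 0$ and keeps $\mathbf S[t-1]$.

Every allocation used has at most $j$ links, so (4) can fail only in the second case.

An allocation installed by a refresh lasts for $\ell$ slots, where $\ell$ is geometric with mean $1/\delta$ and independent of the past. Let $\beta$ be the expected number of second-hop links in $\mathbf S^\circ[t]$, averaged over $t<T$, and put $\pi=1-\psi/\delta$. We may assume $\beta>0$, since otherwise nothing is delivered. Counting activations of each hop gives
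$$\hat x[T]\le\pi(j-\beta),\qquad\hat x[T]\le\pi\beta. \tag{10}$$
Thus $\hat x[T]\le\pi j/2=\theta m/2$.

Now let $\delta<1$. A relay receives nothing while its second link is active. If it holds $q$ packets at the refresh, its expected deliveries until the allocation is replaced are at most $\mathbb E\min(\ell,q)\le(1-(1-\delta)^q)/\delta$. By Jensen's inequality,
$$\hat x[T]\le\pi\beta\big(1-(1-\delta)^{B_T/\beta}\big). \tag{11}$$
The right side is non-decreasing in $\beta$. If $\beta\le j/2$, it is at most $\frac{\pi j}2(1-(1-\delta)^{2B_T/j})$. If $\beta\ge j/2$, averaging (11) with the first bound in (10) gives
$$\hat x[T]\le\frac\pi2\big(j-\beta(1-\delta)^{B_T/\beta}\big)\le\frac{\pi j}2\Big(1-\tfrac12(1-\delta)^{2B_T/j}\Big).$$
Letting $T\to\infty$ proves (a).

*Proof of (b):* Take a path $s,u,d$ and attach $n=N-3$ leaves to $d$. No links interfere. Flow $0$ goes from $s$ to $d$, and flow $i$ from leaf $i$ to $d$. Let $\mathcal U(\mathbf x)=4x_0+\sum_{i=1}^n2^{-i}x_i$ and $\tau=1-2^{-n}$. Then $\mathcal U^\star(\frac12)=2+\tau/2$.

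Let $b$ be the least power of two with $b\ge2B+1$, so that $b\le2^n$ and $b<4B+2$. For each integer $q\ge0$, write
$$\frac{\min(q,b-1)}b=\sum_{i\in I_q}2^{-i}=\frac\tau2+g(q),\qquad I_q\subseteq\{1,\dots,n\}.$$
The function $g$ is non-decreasing, and $|g|\le\frac12$. The *up allocation of level $q$* consists of link $(s,u)$ and the links of the leaves in $I_q$. The *down allocation of level $q$* is its complement.

Let $q[t]$ be the backlog at $u$. The scheduler always proposes the set of all links. It keeps its allocation as long as that allocation has at least half of the total weight. Otherwise, and in slot $0$, it takes the heavier of the two allocations of level $q[t]$. Thus (4) always holds with $\gamma=\frac12$.

Let $\hat q[t]$ be the level of the allocation in use, and let $\xi[t]\in\{1,0,-1\}$ be the net number of packets moved forward along the path. Put $e[t]=2(\xi[t]-1)\pm g(\hat q[t])$, with the plus sign for an up allocation. The leaves earn at most $\tau/2\pm g(\hat q[t])$ in slot $t$, and flow $0$ delivers $\frac12(\sum_{t<T}\xi[t]-q[T])$ packets. Hence
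$$T\big(\mathcal U(\hat{\mathbf x}[T])-\mathcal U^\star(\tfrac12)\big)\le\mathbb E\Big[\sum_{t<T}e[t]-2q[T]\Big]. \tag{12}$$

Define $\phi(0)=0$ and $\phi(q+1)-\phi(q)=\frac12(g(q)+g(q+1))$, and put $e'[t]=e[t]-\phi(q[t+1])+\phi(q[t])$. Since $\phi(q)\le q/2$, the right side of (12) is at most $\mathbb E\sum_{t<T}e'[t]$. There are four kinds of slots.

1. A packet moves forward, either under an up allocation with $q[t]\ge\hat q[t]$, or under a down allocation, where necessarily $q[t]\le\hat q[t]$. Monotonicity of $g$ gives $e'[t]\le-\frac1{2b}\mathbf 1\{q[t]\le b-2\}$.
2. No packet moves on the path. Then $e'[t]\le-1$.
3. A packet moves backward. Then $e'[t]\le-3$.
4. A packet moves forward under an up allocation with $q[t]<\hat q[t]$. Then $e'[t]\le1$.

Each slot of the fourth kind undoes a distinct earlier backward move, and the two slots together contribute at most $-2$. Therefore
$$\sum_{t<T}e'[t]\le-\frac1{2b}\,\#\{t<T:q[t]\le b-2\}.$$
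By Markov's inequality, the expected fraction of such slots is asymptotically at least $1-B/(b-1)\ge\frac12$. The utility gap is thus at least $1/(4b)>1/(16B+8)$. ■

Part (a) shows that $\theta$ is the best network-independent fraction. This includes irrational $\gamma$, which can be approached by rationals from below. Together with Theorem 2, it also shows that, for fixed $\delta<1$, the backlog needed on this network is of exact order $\log(1/\epsilon)$.

Part (b) shows that a loss of order $1/B$ can persist until $B$ is exponentially large. In particular, any constant $C$ for which Theorem 2 holds with $\gamma=\frac12$ exceeds $2^{N-5}/N$.

*Remark 2:* If $\psi\ge\delta$, nothing can be guaranteed. The scheduler may propose an optimal allocation with probability $\delta$, propose $\mathbf 0$ otherwise, and always use $\mathbf 0$.

This changes if the error bound also holds conditionally on $\mathbf R[t]$. Then (6), and with it Theorems 1 and 2, hold for every $\psi<1$ with $\delta$ replaced by $\delta'=\delta+\psi-\delta\psi$. Theorem 3(a) holds with $\delta'$ as well, because independent picks and errors produce its three actions with probabilities $\delta'-\psi$, $\psi$ and $1-\delta'$.

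## VII. Conclusions

For static connected networks with backlogged sources and $\psi<\delta$, the worst-case efficiency of a $(\delta,\gamma,\psi)$ scheduler is exactly $(1-\gamma)(1-\psi/\delta)$. For rational $\gamma$, rounded admission thresholds approach the corresponding utility exponentially fast in the buffer size, and no controller has a faster order of decay in general.

The constant in Theorem 2 is far too large for practice, so the explicit bounds of Theorem 1 remain the relevant ones for moderate buffers. We have not bounded the convergence time of the new controller. It is also open whether the broadcasts can be avoided, and whether the constant can be made polynomial when $\gamma=0$.

## Appendix

*Proof of Theorem 1:* Define
$$Z[t]=\min\{\Psi[t],(1-\gamma)\Psi^\star[t]\},\qquad Z'[t]=\min\{(\Psi[t-1]-\Delta^2/2)^+,(1-\gamma)\Psi^\star[t]\}.$$
By Lemma 1(c), $Z'[t]\ge Z[t-1]-\Delta^2/2$, and $Z[t]\ge Z'[t]$ outside $E_t$. On $A_t\setminus E_t$ we have $Z[t]=(1-\gamma)\Psi^\star[t]$. Since $Z[t]\ge0$ always, (6) gives
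$$\mathbb E[Z[t]\mid\mathcal H_t]\ge(1-\psi)Z'[t]+(\delta-\psi)\big((1-\gamma)\Psi^\star[t]-Z'[t]\big)=(1-\delta)Z'[t]+\delta\theta\,\Psi^\star[t].$$
Sum over $t<T$, and use $Z[T-1]\le\Psi^\star[T-1]\le T\Delta^2/2$. We obtain
$$\sum_{t<T}\mathbb E\Psi[t]\ge\sum_{t<T}\mathbb EZ[t]\ge\theta\sum_{t<T}\mathbb E\Psi^\star[t]-\frac{1-\delta}\delta\Delta^2T. \tag{13}$$

Let $0<\alpha\le\theta$. Compare $\mathbf X[t]$ in (5) with a maximizer of $\mathcal U$ over $\alpha\mathcal C$. By Lemma 1(a), (b) and (1),
$$\tfrac12\big(\|\mathbf Q[t+1]\|^2-\|\mathbf Q[t]\|^2\big)\le K\big(\mathcal U(\mathbf X[t])-\mathcal U^\star(\alpha)\big)+\alpha\Psi^\star[t]-\Psi[t]+\Delta^2 .$$
Take expectations, sum over $t<T$, and apply (13) and Jensen's inequality:
$$\frac{\theta-\alpha}T\sum_{t<T}\mathbb E\Psi^\star[t]\le K\big(\mathcal U(\mathbb E\bar{\mathbf X}[T])-\mathcal U^\star(\alpha)\big)+\frac{\Delta^2}\delta .$$
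The choice $\alpha=\theta$ gives the utility bound. The choice $\alpha=\theta/2$, with $\|\mathbf Q\|_1\le N^3\Psi^\star$, gives the backlog bound. ■
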